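# EXACT FIRST-ORDER ERROR OF BLACK-BOX GRADIENT ESTIMATION FOR REGULAR DISTRIBUTIONAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study gradient estimation for a simulator that reveals only its output, when the parameters act through known families of input distributions. Runs are independent and the output has bounded conditional second moment, but no smoothness of the simulator is assumed. Consider $n$ runs and $d$ independent inputs from a fixed list of regular one-parameter families, such as the normal, Poisson and exponential. If $\ell=\log(n/d^{3/2})\to\infty$ and $\ell^3/d\to0$, we prove that the minimax mean squared error over all sequential schemes is asymptotic to
$$\frac{4\sigma^2}{3\pi n}\Big(\ell\sum_{j=1}^d\kappa_j^{2/3}\Big)^{3/2}.$$
Here $\sigma^2$ bounds the output variance and $\kappa_j$ is a curvature of the $j$-th family. A finite-difference scheme attains this value without estimating any bias constant. We also find the locally minimax first-order error for one unrestricted location or log-scale parameter, when the input's characteristic function decays exponentially.

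## 1 INTRODUCTION

Finite differences are the standard way to estimate a gradient when a simulator can be run but not inspected. With $n$ runs, the central finite difference (CFD) has mean squared error (MSE) of order $n^{-2/3}$ (Zazanis and Suri 1993). Li and Lam (2020) asked whether the best constant in front of this order is attainable, and proposed a pilot stage that estimates the third derivative and the noise variance. Liang et al. (2024) reuse the pilot samples. Li et al. (2026) give a complete analysis and extend it to simultaneous perturbation (Spall 1992).

The benchmark in these studies is the best tuning of a given difference formula. However, the smoothness that lets a pilot succeed also permits higher-order formulas with faster rates (Fabian 1967, Polyak and Tsybakov 1990), and those have unknown bias constants of their own. Lam et al. (2021) compare CFD with arbitrary estimators, up to constant or dimension-dependent factors, over functions with a prescribed Taylor remainder. This leaves a basic question: what is the best first-order MSE of *any* black-box scheme, and how should a scheme be tuned to reach it?

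We answer this question for parameters of regular input distributions, such as the arrival rate in the queueing example of Li and Lam (2020). This is the setting of the likelihood ratio method (Glynn 1990), which needs to see the inputs. We allow access to outputs only, exclude common random numbers, and require bounded conditional second moments. Our main result covers $d\to\infty$ independent inputs and budgets with $n/d^{3/2}\to\infty$ and $\log n=o(d^{1/3})$. It gives the exact first-order minimax MSE and a scheme that attains it. The input families enter the answer through one number each, a global version of the mixture curvature of Amari (1982). These numbers are known before any simulation is run. A second result treats a single location or scale parameter.

Several ingredients come from elsewhere. Random perturbation sizes with signed weights are used by Polyak and Tsybakov (1990). Our weights start from the interpolation formula of M. Riesz (Boas 1954), which Theis (2023) applied to derivatives of quantum circuits. Golubev et al. (1996) obtain exact constants for analytic functions observed in white noise. Polyanskiy et al. (2017) match estimators with least favorable models by complex analysis. Our constant is an integral of a log signal-to-noise ratio, as in the filtering formula of Yovits and Jackson (1955). Hard instances of the form "linear function times a cutoff" appear, for example, in Chen et al. (2026). Our contribution is to reduce the simulation problem to extrapolation on a half-line without losing a constant in either direction, and to solve that problem to first order.

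Section 2 gives the setting and the main formula, and Section 3 describes the scheme. Section 4 constructs its tuning, and Section 5 proves matching upper and lower bounds. Section 6 treats a single parameter, Section 7 gives examples, and Section 8 concludes.

## 2 SETTING AND MOTIVATION

A run at $x=(x_1,\dots,x_d)$ draws independent inputs $X_j\sim P^j_{x_j}$ and returns a real output $Y$. Each $X_j$ may be a batch of variates. A *simulator* is a conditional law of $Y$ given $X=(X_1,\dots,X_d)$ that does not depend on $x$ and, after rescaling, satisfies
$$\mathbb E[Y^2\mid X]\le1. \tag{1}$$
Write $g(z)=\mathbb E[Y\mid X=z]$ and $f(x)=\mathbb E_xY$. The target is $\nabla f(0)$.

A *scheme* makes $n$ runs with fresh inputs, sees only their outputs, and returns an estimate $\widehat\theta$. Each design point may depend on earlier outputs and on external randomization. For fixed $\sigma\in(0,1]$, let
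$$\mathrm{MSE}_{\rm opt}=\inf_{\text{schemes}}\ \sup_{\text{simulators with }\mathrm{Var}_0Y\le\sigma^2}\mathbb E|\widehat\theta-\nabla f(0)|^2 .$$

For one input family, write $L_x=dP_x/dP_0$ and let $\|\cdot\|$ be the norm of $L^2(P_0)$. The means of statistics $b,s$ are denoted $B(x)=\mathbb E_xb$ and $S(x)=\mathbb E_xs$.

**Assumption 1** The input families come from a fixed finite list. Each has a compact parameter interval $\mathcal X$ with $0$ in its interior, and:

(a) $x\mapsto L_x$ is twice continuously differentiable from $\mathcal X$ to $L^2(P_0)$, and is given by a convergent power series near $0$;

(b) the means of bounded statistics are dense in $C^2(\mathcal X)$.

Section 7 verifies this for standard families. Define the *curvature* of a family by
$$\kappa=\max\{B''(0):\ \|b\|\le1,\ B(0)=0,\ B\ge0\text{ on }\mathcal X\}. \tag{2}$$
Let $\kappa_j$ be the curvature of the $j$-th family, and put
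$$\bar\kappa=\Big(\frac1d\sum_j\kappa_j^{2/3}\Big)^{3/2},\qquad \ell=\log\frac n{d^{3/2}},\qquad \Omega^2=\frac{4}{3\pi}\ell^{3/2}.$$
Theorems 1 and 2 show that under Assumption 1, as $\ell\to\infty$ with $\ell^3/d\to0$,
$$\boxed{\ \mathrm{MSE}_{\rm opt}=\frac{\sigma^2\bar\kappa\, d^{3/2}\Omega^2}{n}\,(1+o(1)).\ } \tag{3}$$
This regime contains $n=d^p$ for every $p>3/2$. For comparison, the likelihood ratio estimator has MSE at most $n^{-1}\sum_jI_j$, where $I_j$ is the Fisher information of the $j$-th input.

The following heuristic explains (3). Suppose the families are identical and each parameter is perturbed by $\pm\delta$ with independent signs. After averaging over the signs, the input law differs from its nominal law much like a normal distribution shifted by $t=\kappa\delta^2\sqrt d/2$ standard deviations. This shift causes the bias. The variance per run is $\sigma^2d/\delta^2=\sigma^2\kappa d^{3/2}/(2t)$. We can remove the bias by extrapolating from positive $t$ to $t=0$, and the cheapest adequate extrapolation replaces $1/(2t)$ by $\Omega^2$.

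Throughout, $\eta\in(0,1/10)$ is a fixed tolerance and $C$ is an absolute constant. The constants $C',c'>0$ and the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and the list of families. They never depend on the simulator.

## 3 OVERVIEW OF THE PROCEDURE

We call the scheme Extrapolated Simultaneous Perturbation (ESP). Its tuning has three parts. A signed function $\nu$ on the positive half-line performs the extrapolation, at cost
$$\Lambda=\int_0^\infty\frac{|\nu(t)|}{\sqrt{2t}}\,dt .$$
A finite measure $\Pi_j$, of mass $|\Pi_j|$, generates occasional large perturbations that offset part of the effect of the small ones. It is zero for all families tabulated in Section 7. Finally, the relative perturbation variances are
$$\alpha_j=\frac{2}{1+\eta}\,\kappa_j^{-2/3}\,\bar\kappa^{-1/3}.$$
Lemmas 1 and 3 construct $\Pi_j$ and $\nu$. The support of $\nu$ has length $O(\sqrt\ell)$, so Algorithm 1 is well defined once $\ell$ and $d/\ell$ are large.

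> **Algorithm 1: Extrapolated Simultaneous Perturbation**
>
> **Baseline stage.** Average $\lceil\sqrt n\rceil$ runs at $0$ to obtain $\bar Y$.
>
> **Perturbation stage.** For each remaining run, independently:
> 1. Draw $t$ from the density $|\nu(t)|/(\Lambda\sqrt{2t})$ and set $\tau_j=\alpha_jt/\sqrt d$.
> 2. Treat the coordinates independently. With probability $\tau_j|\Pi_j|$, draw $x_j$ from $\Pi_j/|\Pi_j|$ and set $W_j=0$. Otherwise set $x_j=\pm\sqrt{\tau_j}$ with equal probabilities and $W_j=1/x_j$.
> 3. Run the simulator at $x$ and record $\Lambda\sqrt{2t}\,\operatorname{sign}(\nu(t))\,(Y-\bar Y)\,W$.
>
> **Return** the average $\widehat\theta_{\rm ESP}$ of the recorded vectors.

## 4 CONSTRUCTING THE TUNING

Each construction has a counterpart that will serve in the lower bound. We begin with the curvature.

**Lemma 1** Under Assumption 1, each family has $0<\kappa<\infty$, and:

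(i) some finitely supported measure $\Pi\ge0$ on $\mathcal X$ makes $h=\frac12L_0''+\int(L_x-1)\Pi(dx)$ satisfy $\|h\|\le(1+\eta)\kappa/2$;

(ii) some bounded statistics $b,s$ satisfy $\|b\|\le1$, $B(0)=0$, $S'(0)=\sqrt{(1-\eta)\kappa}$, and
$$B(x)\ge c'x^2,\qquad S(x)^2\le2B(x)\qquad(x\in\mathcal X).$$

*Proof.* In Assumption 1(b), we can also match the value and slope at $0$ exactly. To do so, add a constant and a small multiple of a bounded statistic whose mean has nonzero slope. Approximating $x^2$ in this way gives a bounded $b_0$ with $B_0(0)=0$ and $B_0\ge x^2/2$. Hence $0<\kappa\le\|L_0''\|$.

Let $\mathcal C$ be the convex cone generated by the $L_x-1$ in the Hilbert space of centered statistics. Projection onto its closure gives
$$\inf_{u\in\mathcal C}\|L_0''+u\|=\max\{\langle L_0'',b\rangle:\ \|b\|\le1,\ \langle b,u\rangle\ge0\text{ for all }u\in\mathcal C\}=\kappa .$$
This proves (i).

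Let $b_*$ attain (2), so that $B_*'(0)=0$. Its truncations converge in $L^2$, and their means converge in $C^2$. After matching value and slope at $0$, these means differ from $B_*$ by at most $o(1)x^2$. Adding a small multiple of $b_0$ and normalizing gives a bounded $b$ with $\|b\|\le1$, $B(0)=0$, $B\ge c'x^2$ and $B''(0)>(1-\eta)\kappa$.

For large $\omega$, the function $F(x)=\sqrt{(1-\eta)\kappa}\,\sin(\omega x)/\omega$ then satisfies $\sup_{x\ne0}F^2/(2B)<1$. Take $S$ sufficiently close to $F$ in $C^2$, with the same value and slope at $0$. □

We turn to extrapolation, and write $\tilde u(p)=\int_0^\infty e^{-pt}u(t)\,dt$. Let $m$ be an even $C^\infty$ function that is positive on a bounded interval $(-y_0,y_0)$ and zero elsewhere. Define
$$A=\frac1\pi\int m(y)\,dy,\qquad \psi(z)=\frac1\pi\int\frac{m(y)}{z-iy}\,dy .$$
The function $\psi$ is bounded and analytic off the segment $i[-y_0,y_0]$. It extends smoothly to each side of the imaginary axis, where $\operatorname{Re}\psi(iy\pm0)=\pm m(y)$. The next lemma says that a substitution built from $\psi$ changes a Laplace transform without much changing the underlying function.

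**Lemma 2** Let $u$ be real and smooth on $[0,\infty)$, with $u$ and all its derivatives rapidly decreasing. Then $w\mapsto\tilde u\big(1/(\ell\psi(A\ell w))\big)$ is the Laplace transform of a real continuous function $u_\ell$. As $\ell\to\infty$,
$$\sup_{t\ge0}(1+t)|u_\ell-u|\to0,\qquad\int_0^\infty(1+t)^2|u_\ell-u|^2dt\to0 .$$

*Proof.* The function $\psi$ has no zero in the closed right half-plane. Indeed, its real part is positive in the open half-plane and on the open segment. On the rest of the axis, its imaginary part is the integral of a nonzero function of one sign.

At infinity, $\psi(z)=A/z+O(z^{-3})$. Thus $1/\psi(z)=z/A+k(z)$ on the closed half-plane, with $k$ bounded and $|k'(z)|\le C'(1+|z|)^{-2}$. Consequently
$$\Phi(w):=\frac1{\ell\psi(A\ell w)}=w+\frac{k(A\ell w)}\ell,\qquad\operatorname{Re}\Phi\ge0 .$$
Integration by parts gives $|\tilde u^{(j)}(w)|\le C'(1+|w|)^{-1-j}$ there, for $j\le2$. Hence $D=\tilde u\circ\Phi-\tilde u$ satisfies
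$$|D|\le\frac{C'}{\ell(1+|w|)^2},\qquad|D'|\le\frac{C'}{\ell(1+|w|)^3}+\frac{C'}{(1+\ell|w|)^2}.$$
By the Paley–Wiener theorem, $D$ is the Laplace transform of a function on $[0,\infty)$, which is real because $m$ is even. Both $D$ and $D'$ tend to zero in $L^1$ and $L^2$ on the imaginary axis. Fourier inversion and Plancherel's identity give the conclusions. □

We use the lemma after rescaling. With $\Omega_m^2=A\ell^{3/2}$ and $q(p)=\ell\psi(p/\sqrt\ell)$,
$$t\mapsto\Omega_m^2u_\ell(\Omega_m^2t)\quad\text{has Laplace transform}\quad\tilde u(1/q(p)). \tag{4}$$
We will choose $m$ just above, and then just below, $(1-y^2)_+$. The integral of this function is the source of the constant $4/(3\pi)$.

We also need the Riesz formula. The numbers $\pi_k=8/(\pi^2(2k+1)^2)$, $k\ge0$, sum to one, and the Fourier series of the triangle wave gives
$$\omega_0\sum_{k\ge0}(-1)^k\pi_k\sin(\omega r_k)=\omega\quad\text{for }|\omega|\le\omega_0,\qquad r_k=\frac{(k+\frac12)\pi}{\omega_0}. \tag{5}$$
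Let $\chi$ be the characteristic function of a fixed smooth even probability density supported in $[-1,1]$. The following lemma provides the weights for Algorithm 1.

**Lemma 3** Let $T=2\sqrt{\ell/\eta}$. For large $\ell$ there is a real function $\nu$ supported in $[0,T]$ such that:

(i) $\Lambda\le(1+C\eta)\Omega$, and $\Omega^2t$ is bounded in probability under the density $|\nu(t)|/(\Lambda\sqrt{2t})$;

(ii) if $M$ is analytic on $|t|\le2T$ and $|M(t)|\le\exp\{(\operatorname{Im}t)^2/2+\eta\ell/4\}$ there, then
$$\Big|\int M(t)\nu(t)\,dt-M(0)\Big|\le e^{-\ell/2}.$$

*Proof.* Multiply the measure $\omega_0\sum_k(-1)^k\pi_k\delta_{r_k}$ by $\chi(\eta r)$. Its sine transform still equals $\omega$ for $|\omega|\le\omega_0-\eta$. Now average $\omega_0$ against a smooth density supported in $[1+\eta,1+2\eta]$. The result is a Schwartz function $w$ on $[0,\infty)$ that vanishes near $0$, with
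$$\int|w|\le1+2\eta,\qquad \widehat w(\omega):=\int_0^\infty w(r)\sin(\omega r)\,dr=\omega\quad(|\omega|\le1).$$
Set $u(t)=w(\sqrt{2t})$, so that $\tilde u(1/q)=\int w(r)\,re^{-r^2/(2q)}dr$. For $\operatorname{Re}q>0$,
$$re^{-r^2/(2q)}=\frac{q^{3/2}}{\sqrt{2\pi}}\int\omega\sin(\omega r)e^{-q\omega^2/2}d\omega .$$
Therefore, for $\operatorname{Re}q\ge1$,
$$|1-\tilde u(1/q)|=\Big|\frac{q^{3/2}}{\sqrt{2\pi}}\int_{|\omega|>1}\omega(\omega-\widehat w(\omega))e^{-q\omega^2/2}d\omega\Big|\le C|q|^{3/2}e^{-\operatorname{Re}q/2}.$$

Choose $m\ge(1-y^2)_++2\eta$ on $[-2,2]$, with $A\le(1+C\eta)4/(3\pi)$. Let $\nu_0$ be the function in (4). Then $|\tilde\nu_0(i\xi)|\le C'$ for all real $\xi$, and
$$|1-\tilde\nu_0(i\xi)|\le C'\ell^{3/2}e^{-\ell m(\xi/\sqrt\ell)/2}\qquad(|\xi|\le2\sqrt\ell). \tag{6}$$
Take a smooth cutoff $0\le\vartheta\le1$ supported in $[-T,T]$ and equal to one on $[-T+1,T-1]$, with its first two derivatives bounded uniformly in $T$. Define
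$$\nu(t)=\nu_0(t)\vartheta(t)e^{-\eta t^2/2}.$$
Lemma 2 gives $\int|u_\ell-u|\,t^{-1/2}dt\to0$. Hence $\Lambda/\Omega_m\to\int|w|$, and $\Omega_m^2t$ converges in law. This proves (i).

For (ii), put $G(t)=\vartheta(t)M(t)e^{-\eta t^2/2}$ and $\widehat G(\xi)=\int G(t)e^{-i\xi t}dt$. On the rectangle $|\operatorname{Re}t|\le T$, $|\operatorname{Im}t|\le2\sqrt\ell$, Cauchy's estimate bounds $M(t)e^{-\eta t^2/2}$ and its first two derivatives by
$$\exp\Big\{\frac{1+\eta}2(\operatorname{Im}t)^2-\frac\eta2(\operatorname{Re}t)^2+\frac{\eta\ell}4+O(\sqrt\ell)\Big\}.$$
In the Fourier integral of $G-G''$, move the segment $[-T+1,T-1]$ to height $-\operatorname{sign}(\xi)\min(|\xi|,2\sqrt\ell)/(1+\eta)$. The vertical sides and the two end intervals contribute at most $e^{-2\ell+\eta\ell/4+O(\sqrt\ell)}$. Thus
$$(1+\xi^2)|\widehat G(\xi)|\le\exp\Big\{-\frac{\min(\xi^2,4\ell)}{2(1+\eta)}+\frac{\eta\ell}4+O(\sqrt\ell)\Big\}. \tag{7}$$
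The error in (ii) equals $(2\pi)^{-1}\int\widehat G(\xi)(\tilde\nu_0(-i\xi)-1)\,d\xi$. Since $m(y)+y^2/(1+\eta)\ge1+\eta$ on $[-2,2]$, (6) and (7) bound it by $e^{-\ell/2-\eta\ell/4+O(\sqrt\ell)}$. □

The last lemma constructs a function that is hard to extrapolate.

**Lemma 4** For large $\ell$ there is a function
$$v(t)=\int_{-\sqrt\ell}^{\sqrt\ell}e^{i\xi t}J(\xi)\,d\xi,\qquad|J(\xi)|\le\ell\, e^{(\ell-\xi^2)/2},$$
with $v(0)\to1$. On $[0,\infty)$ it is real and satisfies $|v|\le2$ and $2t\,\Omega^2v(t)^2\le1+C\eta$.

*Proof.* Let $\operatorname{sinc}r=(\sin r)/r$ and $U(r)=\operatorname{sinc}((1-\eta)r)\chi(\eta r)$. This even Schwartz function is an average of $\cos(\omega r)$ over $|\omega|\le1$, and $|rU(r)|\le1/(1-\eta)$. Set $u(t)=U(\sqrt{2t})$.

The Laplace transform of $\cos(\omega\sqrt{2t})$ at $1/q$ is
$$q-\omega^2q^2\int_0^1e^{-\omega^2q(1-y^2)/2}dy .$$
So $\tilde u(1/q)$ extends to an entire function of $q$, bounded by $(|q|+|q|^2)e^{(-\operatorname{Re}q)_+/2}$.

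Choose $m\le(1-y^2)_+$ with $y_0=1$ and $A\ge(1-\eta)4/(3\pi)$. Put $v(t)=u_\ell(\Omega_m^2t)$. Lemma 2 gives $v(0)\to1$ and the bounds on $[0,\infty)$.

By (4), $\tilde v(p)=\Omega_m^{-2}\tilde u(1/q(p))$. This extends analytically off $i[-\sqrt\ell,\sqrt\ell]$, vanishes at infinity, and has continuous boundary values on both sides. Cauchy's formula gives
$$\tilde v(p)=\int_{-\sqrt\ell}^{\sqrt\ell}\frac{J(\xi)}{p-i\xi}\,d\xi,\qquad 2\pi J(\xi)=\tilde v(i\xi+0)-\tilde v(i\xi-0).$$
This is the Laplace transform of the claimed representation. On the segment, $|q|\le C'\ell$ and $|\operatorname{Re}q|\le\ell-\xi^2$. Hence $|J|\le C'\sqrt\ell\,e^{(\ell-\xi^2)/2}$. □

## 5 ESTABLISHING ASYMPTOTIC OPTIMALITY

We first bound the MSE of ESP. The bound involves the actual variance of the simulator, which the scheme does not need to know.

**Theorem 1** Suppose Assumption 1 holds, $\ell\to\infty$ and $\ell/d\to0$. Uniformly over simulators satisfying (1),
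$$\mathbb E|\widehat\theta_{\rm ESP}-\nabla f(0)|^2\le\big((1+C\eta)\mathrm{Var}_0Y+o(1)\big)\frac{\bar\kappa\,d^{3/2}\Omega^2}n .$$

*Proof.* Fix $t$. For coordinate $j$, write $\tau=\tau_j$ and average $L_{x_j}$ and $W_jL_{x_j}$ over step 2 of Algorithm 1. This gives, respectively,
$$e_j=(1-\tau|\Pi_j|)\frac{L_{\sqrt\tau}+L_{-\sqrt\tau}}2+\tau\!\int\! L_x\,\Pi_j(dx),\qquad o_j=(1-\tau|\Pi_j|)\frac{L_{\sqrt\tau}-L_{-\sqrt\tau}}{2\sqrt\tau}.$$
Both are $L^2$-valued power series in $\tau$, with
$$e_j=1+\tau h_j+O(|\tau|^2),\qquad o_j=L_0'+O(|\tau|),\qquad\mathbb E_0e_j=1,\qquad\mathbb E_0o_j=0 .$$
Therefore
$$M_j(t):=\mathbb E[YW_j\mid t]=\mathbb E_0\Big[g(X)\,o_j(X_j)\prod_{i\ne j}e_i(X_i)\Big]$$
extends analytically to $|t|\le2T$, and $M(0)=\nabla f(0)$. Our choice of $\alpha_j$ ensures
$$\sum_j\alpha_j^2\|h_j\|^2\le d,\qquad\sum_j\frac2{\alpha_j}=(1+\eta)\bar\kappa d. \tag{8}$$

To bound the bias, fix a real unit vector $a$. Then $a\cdot M(t)$ is the derivative at $\zeta=0$ of $\mathbb E_0[g\prod_j(e_j+\zeta a_jo_j)]$. Since $|g|\le1$, Cauchy's estimate yields
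$$|a\cdot M(t)|\le\max_{|\zeta|=1}\prod_j\mathbb E_0|1+w_j|,\qquad w_j=e_j-1+\zeta a_jo_j .$$
Each $w_j$ is centered. Write $w_j=\tau_jh_j+\rho_j$. Uniformly on $|t|\le2T$,
$$\sum_j|\tau_j|^2=O(\ell),\qquad\sum_j\|\rho_j\|^2=O(1+\ell^2/d)=o(\ell).$$
For complex $w$ we have
$$|1+w|\le1+\operatorname{Re}w+\tfrac12(\operatorname{Im}w)^2+C|w|^2\min(|w|,1).$$
By (8) and Minkowski's inequality, $\sum_j\mathbb E_0(\operatorname{Im}w_j)^2\le(\operatorname{Im}t)^2+o(\ell)$. Also,
$$|w_j|^2\min(|w_j|,1)\le8|\tau_jh_j|^2\min(|\tau_jh_j|,1)+4|\rho_j|^2 .$$
The expectations of these terms sum to $o(\ell)$, by dominated convergence and $\max_j|\tau_j|\to0$. Hence
$$|a\cdot M(t)|\le\exp\{(\operatorname{Im}t)^2/2+o(\ell)\}.$$

Given $\bar Y$, the recorded vectors are independent with mean $\int M\nu$, because $\mathbb E[W\mid t]=0$. Applying Lemma 3(ii) for every $a$ bounds the squared bias by $e^{-\ell}=d^{3/2}/n$. This is negligible since $\Omega\to\infty$.

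For the variance, (8) bounds the squared norm of a recorded vector by
$$(1+\eta)\Lambda^2\bar\kappa\,d^{3/2}(Y-\bar Y)^2 .$$
Given $t$, the chi-squared divergence of the input law from the nominal law is $\prod_j\|e_j\|^2-1\le e^{2t^2}-1$. By Lemma 3(i), $t\to0$ in probability, so the total variation distance between these laws, averaged over $t$, tends to zero. Since $\mathbb E[(Y-f(0))^2\mid X]\le4$ and $\mathrm{Var}\,\bar Y\le n^{-1/2}$, we get $\mathbb E(Y-\bar Y)^2=\mathrm{Var}_0Y+o(1)$. Use $\Lambda\le(1+C\eta)\Omega$ and divide by $n-\lceil\sqrt n\rceil$. □

For the converse we use the van Trees inequality (Gill and Levit 1995) in the following form.

**Lemma 5** Let simulators be indexed by $a\in[-r,r]^d$. Suppose the log-density of one output is continuously differentiable in $a$ with bounded gradient, and its Fisher information has trace at most $I$ for all $x$ and $a$. Suppose $\theta(a)=\nabla f_a(0)$ is continuously differentiable with $\operatorname{div}\theta\ge D>0$. Then every scheme satisfies
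$$\sup_a\mathbb E_a|\widehat\theta-\theta(a)|^2\ge\frac{D^2}{nI+\pi^2d/r^2}.$$

*Proof.* Give the $a_j$ independent densities $r^{-1}\cos^2(\pi a_j/(2r))$. Let $V$ be the gradient in $a$ of the joint log-density of $a$ and the data. Integration by parts gives $\mathbb E[(\widehat\theta-\theta)\cdot V]=\mathbb E\operatorname{div}\theta\ge D$. The scores of successive runs are martingale differences, so $\mathbb E|V|^2\le nI+\pi^2d/r^2$. Apply the Cauchy–Schwarz inequality. □

The next theorem shows that neither sequential design nor nonlinear estimation improves on ESP. The hard simulators must conceal their gradient at every design point at once. We build them from products, whose means can be computed exactly.

**Theorem 2** Suppose Assumption 1 holds, $\ell\to\infty$ and $\ell^3/d\to0$. Then
$$\mathrm{MSE}_{\rm opt}\ge(1-o(1))\frac{\sigma^2\bar\kappa\,d^{3/2}\Omega^2}n,$$
even if only simulators with outputs $\pm\sigma$ are allowed. Consequently (3) holds, and ESP attains it when $\eta\to0$ sufficiently slowly.

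*Proof.* Put $c_j=(\kappa_j/\bar\kappa)^{1/3}$, so that $\sum_jc_j^2=d$. Multiply the statistics $b$ and $s$ of Lemma 1(ii) by $c_j$ and $\sqrt{c_j}$, respectively. The resulting $b_j,s_j$ are uniformly bounded, and
$$\mathbb E_0b_j^2\le c_j^2,\qquad S_j^2\le2B_j,\qquad\sum_jS_j'(0)=d\sqrt{(1-\eta)\bar\kappa}. \tag{9}$$
The map $x\mapsto\mathbb E_xb_j^2$ is Lipschitz, and $B_j\ge c'x^2$. We can therefore fix $\lambda>0$ so small that, for all $j$ and $x$,
$$\lambda B_j(x)\le\tfrac12,\qquad\mathbb E_x(b_j^2-b_j/\lambda)\le c_j^2+\eta .$$
By Hoeffding's inequality, the set
$$E=\Big\{z:\sum_j\big(b_j(z_j)^2-b_j(z_j)/\lambda\big)\le(1+2\eta)d\Big\}$$
has probability at least $1-e^{-c'd}$ at *every* design point.

Take $v$ and $J$ from Lemma 4 with $(1-3\eta)\ell$ in place of $\ell$. Set
$$\Delta=\frac1{\lambda\sqrt d},\qquad r=\frac1{\sqrt{d\ell}},\qquad\varepsilon=e^{-(1-\eta)\ell/2}.$$
For $a\in[-r,r]^d$ and $\zeta=e^{i\xi\Delta}$, define
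$$k_{a,\xi}(z)=\prod_j\big(1+(\zeta-1)\lambda b_j(z_j)+ia_js_j(z_j)\big),\qquad g_a^\circ=\varepsilon\operatorname{Im}\int k_{a,\xi}J(\xi)\,d\xi,\qquad g_a=g_a^\circ1_E .$$
The squared modulus of the $j$-th factor is
$$1+\lambda^2|\zeta-1|^2(b_j^2-b_j/\lambda)+2a_js_j\lambda b_j\operatorname{Im}\zeta+a_j^2s_j^2 .$$
Since $\lambda|\zeta-1|\le|\xi|/\sqrt d$ and $|a|^2\le1/\ell$, on $E$ we have $|k_{a,\xi}|\le C'e^{(1+2\eta)\xi^2/2}$. The bound on $J$ gives
$$|g_a|\le C'\varepsilon\,\ell^{3/2}e^{(1+2\eta)(1-3\eta)\ell/2}=o(1).$$
Let the simulator return $\pm\sigma$ with conditional mean $\sigma g_a$. One run then has Fisher information with trace $(1+o(1))|\nabla_a\mathbb E_xg_a|^2$.

Everywhere, $|\partial_{a_j}g_a^\circ|\le\varepsilon e^{C'\ell}$. Replacing $g_a$ by $g_a^\circ$ thus changes $\partial_{a_j}\mathbb E_xg_a$ by at most $\varepsilon e^{C'\ell-c'd}$. By Cauchy–Schwarz, a bound of the same form holds for $\partial_{a_j}\theta_j(a)$, since $\theta_j(a)=\sigma\mathbb E_0[g_aL_0'(X_j)]$. Even after summation over $j$, these errors are $o(\varepsilon)$.

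Write $q_j=\lambda B_j(x_j)$ and $\gamma_j=1-q_j+ia_jS_j(x_j)$. Independence gives $\mathbb E_xk_{a,\xi}=\prod_j(\gamma_j+q_j\zeta)$, so
$$\mathbb E_xg_a^\circ=\varepsilon\operatorname{Im}\sum_{H\subseteq\{1,\dots,d\}}v(\Delta|H|)\prod_{j\in H}q_j\prod_{j\notin H}\gamma_j. \tag{10}$$
At $x=0$, each $q_j$, its derivative and $S_j$ vanish. The derivative of (10) in $x_j$ there is $\varepsilon v(0)a_jS_j'(0)$. By (9),
$$\operatorname{div}\theta\ge(1-C\eta)\,\sigma\varepsilon d\sqrt{\bar\kappa}. \tag{11}$$

It remains to bound the information. Let $N$ be a sum of independent Bernoulli variables with means $q_j$, and let $N_j$ omit the $j$-th term. We have $|\gamma_j|\le(1-q_j)e^{C'a_j^2}$, so (10) gives
$$|\partial_{a_j}\mathbb E_xg_a^\circ|\le(1+o(1))\,\varepsilon\,|S_j(x_j)|\,\mathbb E|v(\Delta N_j)| .$$
The condition $\ell^3/d\to0$ means that $\Delta\Omega^2\to0$. Lemma 4 then implies, for every integer $k\ge0$,
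$$v(\Delta k)^2\le\frac{1+C\eta}{2\Delta\Omega^2(k+1)}.$$
Moreover, $S_j^2\le2q_j/\lambda$ and $\sum_jq_j\,\mathbb E[(N_j+1)^{-1}]=\mathbb P(N\ge1)\le1$. Hence, uniformly in $x$ and $a$, the trace of the information is at most
$$I=(1+C\eta)\frac{\varepsilon^2}{\lambda\Delta\Omega^2}=(1+C\eta)\frac{\varepsilon^2\sqrt d}{\Omega^2}. \tag{12}$$

Finally, $(d/r^2)/(nI)=O(\ell^{5/2}e^{-\eta\ell})\to0$. Lemma 5 with (11) and (12) gives $\mathrm{MSE}_{\rm opt}\ge(1-C\eta)\sigma^2\bar\kappa d^{3/2}\Omega^2/n$ eventually. Since $\eta$ is arbitrary, the lower bound follows. Theorem 1 supplies the matching upper bound. □

## 6 TUNING A SINGLE PARAMETER

Now let $d=1$ and $X=x+Z$, where $x$ ranges over $\mathbb R$. The variable $Z$ has a known density $\varphi$ with characteristic function $\widehat\varphi$. Scale parameters take this form after a logarithm. In this section we replace Assumption 1 by the following.

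**Assumption 2** The function $\widehat\varphi$ is continuously differentiable, and for some $c,\gamma>0$, as $|\omega|\to\infty$,
$$|\widehat\varphi(\omega)|=e^{-(c+o(1))|\omega|^\gamma},\qquad|\widehat\varphi'(\omega)|\le e^{-(c+o(1))|\omega|^\gamma}.$$

For large $n$, define $\omega_n$ by
$$\int_{|\omega|>\omega_n}(1+\omega^2)\big(|\widehat\varphi|^2+|\widehat\varphi'|^2\big)\,d\omega=\frac1n, \tag{13}$$
so that $\omega_n\sim(\log n/(2c))^{1/\gamma}$. For each of $\lfloor n/2\rfloor$ pairs of runs, draw $k$ with probability $\pi_k$ and set $\delta=(k+\frac12)\pi/\omega_n$. Record $(-1)^k\omega_n(Y(\delta)-Y(-\delta))/2$, and let $\widehat\theta_{\rm R}$ be the average. The next theorem shows that this estimator is locally minimax at every simulator with positive output variance.

**Theorem 3** Under Assumption 2, uniformly over simulators satisfying (1),
$$\mathbb E(\widehat\theta_{\rm R}-f'(0))^2=(\mathrm{Var}_0Y+o(1))\,\omega_n^2/n .$$
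Conversely, fix a simulator $K$ with variance $\sigma_K^2>0$ at $0$, and fix $\eta$. Over the simulators $(1-\eta)K+\eta K'$, with $K'$ satisfying (1), every scheme has maximal MSE at least $(1-o(1))\sigma_K^2\omega_n^2/n$.

*Proof.* By Cauchy–Schwarz and Plancherel, $\|e\|_{L^1}^2\le C\int(|\widehat e|^2+|\widehat e\,'|^2)$. In particular $\varphi'\in L^1$, and $f'(0)=-\int g\varphi'$. The bias is therefore $\int ge$, where
$$\widehat e(\omega)=i\widehat\varphi(\omega)(R(\omega)-\omega)$$
and $R$ is the triangle wave in (5) with $\omega_0=\omega_n$. This transform vanishes on $[-\omega_n,\omega_n]$, and $R$ is 1-Lipschitz. By (13), the squared bias is $O(1/n)$.

The first two moments of $Y(\delta)$ differ from those of $Y(0)$ by at most $\|\varphi(\cdot-\delta)-\varphi\|_{L^1}$, and $\delta\to0$ in probability. A recorded value thus has second moment $\omega_n^2(\mathrm{Var}_0Y/2+o(1))$ and bounded mean. This proves the first claim.

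For the converse, let $Q_x$ be the output law of $K$. Choose a bounded function $s$ that is centered with unit variance under $Q_0$, and satisfies $\int ys(y)\,Q_0(dy)\ge(1-\eta)\sigma_K$. With $\omega=(1-\eta)\omega_n$ and a constant $\beta$ chosen below, set
$$F(x)=\varepsilon\operatorname{sinc}^2(\beta x)\sin(\omega x)=\varepsilon\int e^{i\xi x}\mu(d\xi).$$
Here $\mu$ has total variation at most one and is supported within $2\beta$ of $\pm\omega$. The real function $G(z)=\varepsilon\int e^{i\xi z}\mu(d\xi)/\widehat\varphi(\xi)$ satisfies $\mathbb EG(x+Z)=F(x)$.

Take $\varepsilon=\min_{\operatorname{supp}\mu}|\widehat\varphi|/(2\sup|s|)$. Then $|G(z)s(y)|\le\frac12$ and $n\varepsilon^2\to\infty$. For $|a|\le1$, let $K_a'$ return $0$ with probability $\frac12$, and otherwise draw from $(1+aG(z)s(y))Q_0(dy)$. It satisfies (1).

Let $D_x$ be the density of the absolutely continuous part of $Q_x$ with respect to $Q_0$. One run of $(1-\eta)K+\eta K'_a$ has information at most $(\eta/2)^2F(x)^2I(x)$, where
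$$I(x)=\int\frac{s^2}{(1-\eta)D_x+\eta/4}\,dQ_0\le\frac4\eta .$$
As $x\to0$, $Q_x\to Q_0$ in total variation, so $I(x)\to1/(1-3\eta/4)$. For large fixed $\beta$, the information is therefore at most $(\eta\varepsilon/2)^2/(1-\eta)$ at every $x$.

The derivative of the target in $a$ is at least $(\eta\varepsilon/2)\omega(1-\eta)\sigma_K$. Lemma 5 gives the lower bound $(1-C\eta)\sigma_K^2\omega_n^2/n$ for large $n$. The neighborhoods shrink as $\eta$ decreases, so the same argument applies with any smaller $\eta$. □

## 7 EXAMPLES

Let an input consist of $k$ independent variates from one of the families below, with mean $\mu+x$. Each family has a quadratic variance function $V(\mu)=v_0+v_1\mu+v_2\mu^2$ (Morris 1982). With $\bar z$ the batch average and $V_k=V/k$, differentiation gives
$$L_0''=\frac{(\bar z-\mu)^2-V_k'(\mu)(\bar z-\mu)-V_k(\mu)}{V_k(\mu)^2},\qquad\mathbb E_xL_0''=\frac{(1+v_2/k)x^2}{V_k(\mu)^2}\ge0 .$$
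Thus $L_0''/\|L_0''\|$ attains (2), we may take $\Pi=0$, and
$$\kappa=\|L_0''\|=\frac{\sqrt{2k(k+v_2)}}{V(\mu)}.$$

| Variates | Allowed means | $\kappa$ |
|---|---|---|
| Normal, variance $v_0$ | compact interval in $\mathbb R$ | $\sqrt2\,k/v_0$ |
| Poisson | compact interval in $(0,\infty)$ | $\sqrt2\,k/\mu$ |
| Exponential | compact interval in $(0,2\mu)$ | $\sqrt{2k(k+1)}/\mu^2$ |

In each case $L_x=c(x)e^{\vartheta(x)z}$, where $z$ is the batch sum, $c>0$ and $\vartheta$ are analytic, and $\vartheta'>0$. Assumption 1(a) holds on the stated ranges because the required exponential moments are finite.

For Assumption 1(b), take a functional on $C^2(\mathcal X)$ that annihilates all means of bounded statistics. It annihilates $x\mapsto c(x)e^{\vartheta(x)z}$ for $P_0$-almost every $z$. It therefore does so for all integers $z\ge0$, using analyticity in $z$ in the continuous cases. Polynomials in $e^{\vartheta}$ are dense in $C^2(\mathcal X)$, so the functional is zero.

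Bernoulli inputs, with one variate per parameter, show why curvature matters. They have $\kappa=0$ and violate Assumption 1(b). Here $f$ is affine in each success probability. Simultaneous perturbation with a fixed size is then unbiased and has MSE $O(d/n)$.

Finally, consider the example of Li and Lam (2020): the average system time of the first ten customers in an M/M/1 queue, which we take to start empty. The parameter is the arrival rate $\lambda$. The sum of the $k$ interarrival times used is independent of their ratios, and its logarithm is $-\log\lambda+Z$ with $\widehat\varphi(\omega)=\Gamma(k+i\omega)/\Gamma(k)$. Stirling's formula gives Assumption 2 with $c=\pi/2$ and $\gamma=1$. The output is at most the total service time, so (1) holds after rescaling. By Theorem 3, the locally minimax first-order MSE for the derivative in $\lambda$ is
$$\frac{\mathrm{Var}(Y)\,(\log n)^2}{\pi^2\lambda^2\,n}.$$

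## 8 CONCLUSION

We determined the best first-order MSE of black-box gradient estimation for distributional parameters, with independent runs and bounded conditional second moments, in two settings. For many inputs satisfying Assumption 1, with $\ell\to\infty$ and $\ell^3/d\to0$, the answer depends on the curvatures of the input families. For one input satisfying Assumption 2, it depends on the decay of the characteristic function. In both settings the optimal design can be fixed before the simulator is run.

The results are asymptotic in the logarithm of the budget, so convergence may be slow. We have not run numerical experiments and make no claim against pilot-tuned CFD at moderate budgets. The optimal error for $d\ge2$ with $d=O(\ell^3)$ is not determined here. Dependent inputs, several parameters per input, and common random numbers are also left open.
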